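# Robust Nonconvex Optimization Reduces to Expected-Cost Minimization in High-Dimensional Isotropic Kriging Models

Claude

*Autonomous unpublished manuscript*

A design exposed to implementation errors can be chosen to minimize its worst case cost or its expected cost. For nonconvex costs the first problem appears much harder, because each evaluation is itself a global optimization. We prove that the two problems have the same near-optimal designs, with high probability as the dimension grows, in a kriging model of the simulator. The cost is a well-conditioned convex quadratic trend without isolated eigenvalues, plus a smooth stationary isotropic Gaussian field. Designs are unconstrained. The worst case is taken over a Euclidean ball of radius $\Gamma$, and the expectation over Gaussian errors of mean square length $\Gamma^2$. The optimal values differ by a deterministic premium. Above an explicit critical radius, stochastic gradient descent approximates the *global* robust optimum with a number of simulation calls that does not depend on the dimension. For an isotropic trend and a squared exponential or rational quadratic kernel, this radius is sharp: below it, every algorithm needs a number of calls at least proportional to the dimension.

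*Subject classifications:* Robust optimization; Nonconvex optimization; Implementation errors; Kriging; Gaussian random fields

## 1. Introduction

Engineering designs are never realized exactly. Stochastic optimization responds by averaging the cost over random errors. Robust optimization guards against every error in an uncertainty set. When the cost is nonconvex and comes from a simulator, the stronger guarantee seems expensive. The gradient of the expected cost can be estimated from a few simulations, whereas the worst case cost of a single design requires a global search.

Bertsimas, Nohadani, and Teo (2007) proposed a robust local search for this setting, aimed at PDE solvers, response surfaces and kriging metamodels. They observed that one can improve a design without knowing its worst errors exactly, and they lowered the estimated worst case cost of a 100-dimensional design. Their convergence theorem, however, needs a convex cost and an oracle for the worst errors. This leaves the central question open: can a robust design of a high-dimensional nonconvex cost be found from a modest number of simulations?

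Later work includes kriging-based heuristics (ur Rehman et al. 2014) and a derivative-free method that converges to stationary points (Menickelly and Wild 2020). Bogunovic et al. (2018) give global guarantees for Gaussian process models, but their sample bounds for the usual kernels grow exponentially with the dimension. The same min-max objective underlies sharpness-aware minimization (Foret et al. 2021).

In this paper, we answer the question for costs drawn from an isotropic kriging prior with a quadratic trend, as the dimension $n$ tends to infinity.

1. For every error radius, the robust problem and the expected-cost problem have the same near-optimal designs (Theorem 1). The designer never has to solve the inner maximization. For an isotropic trend, we obtain the min-max value explicitly (Corollary 1).
2. Above a critical radius, a number of simulation calls independent of $n$ gives a global robust optimum to any fixed accuracy (Theorem 2).
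3. Below that radius, at least order $n$ calls are needed for an isotropic trend and two standard kernel families (Theorem 3).

The minimization of such random costs is well studied in spin glass theory (Fyodorov 2004, Chen and Sen 2017, Ben Arous et al. 2024). Here two such problems are nested and share the same randomness. The difficulty is to control the largest value of the field at a macroscopic distance from its own smoothed minimizer. The closest result we know is infinitesimal: Sellke (2024) shows that the Hessian at ground states of even spherical models has no outlying eigenvalues. We credit the methods that we borrow where they are used.

**Structure of the paper:** Section 2 defines the model and states the equivalence. Section 3 presents the algorithm and the critical radius. Section 4 works out the squared exponential kernel, and Section 5 concludes. The proofs are in Appendices A–D.

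## 2. The Robust Problem for a Kriging Model

### 2.1. Problem Definition

The nominal cost of a design $x\in\mathbb R^n$ is

$$f(x)=\tfrac12\,x\cdot Ax+h(x),$$

where $h$ is a centered Gaussian field with

$$\operatorname{Cov}(h(x),h(y))=\frac1n\,k_0\Big(\frac{|x-y|^2}{2}\Big),\qquad k_j(s):=\int\lambda^je^{-\lambda s}\,\nu(d\lambda).\tag{1}$$

The factor $1/n$ keeps the gradient and the Hessian of $h$ of order one, so that neither the trend nor the field dominates. A linear term in the trend can be removed by translation.

**Assumption 1.**

(i) $\nu$ is a fixed nonzero finite measure on $(0,\infty)$, with $\int\lambda^p\,\nu(d\lambda)<\infty$ for some $p>2$.

(ii) The symmetric matrices $A=A_n$ have their eigenvalues in a fixed interval $[a_-,a_+]\subset(0,\infty)$. No eigenvalue is isolated: for every $\eta>0$ there is $\kappa>0$ such that, for large $n$, each eigenvalue has at least $\kappa n$ eigenvalues within distance $\eta$.

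Part (i) covers the squared exponential and rational quadratic kernels, and the Matérn kernels of smoothness above 2. Part (ii) holds, for example, if $A=\mu I$ or if the eigenvalues are equally spaced in $[a_-,a_+]$.

Fix $\Gamma>0$. The *worst case cost* and the *expected cost* are

$$g(x):=\max_{|y|\le\Gamma}f(x+y),\qquad \bar f(x):=\mathbb E_\Delta f(x+\Delta),\quad \Delta\sim N(0,\Gamma^2I/n).$$

An *$\varepsilon$-minimizer* of a function is a point whose value is within $\varepsilon$ of the global minimum.

### 2.2. The Landscape Around a Design

Let $\bar h(x):=\mathbb E_\Delta h(x+\Delta)$ and $\tau:=\Gamma^2\operatorname{tr}A/(2n)$, so that $\bar f(x)=\frac12x\cdot Ax+\tau+\bar h(x)$. Then

$$f(x+y)=\bar f(x)+\nabla\bar f(x)\cdot y+b(y)+X_x(y),\tag{2}$$

where

$$b(y):=\tfrac12\,y\cdot Ay-\tau,\qquad X_x(y):=h(x+y)-\bar h(x)-\nabla\bar h(x)\cdot y .$$

Define the *roughness* at $x$ and the *robustness premium* by

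$$D(x):=\max_{|y|\le\Gamma}\,[\,b(y)+X_x(y)\,],\qquad P_n:=\mathbb E\,D(0).$$

The premium is deterministic and bounded in $n$. By stationarity, it is the mean roughness of any design chosen without looking at $h$.

An optimized design depends on $h$, so its roughness could differ from $P_n$ in either direction. A designer might find an unusually smooth region. On the other hand, a deep minimum might be surrounded by unusually high walls. Neither happens.

### 2.3. Equivalence of the Two Problems

**Theorem 1.** *Suppose that Assumption 1 holds. For all $\Gamma,R>0$ and $\varepsilon\in(0,1)$ there are $\delta\in(0,\varepsilon]$ and $c>0$ such that, for large $n$, the following hold with probability at least $1-e^{-cn}$:*

*(a) $g(x)\ge\bar f(x)+P_n-\varepsilon$ for every $x$ with $|x|\le R$;*

*(b) $g(x)\le\bar f(x)+P_n+\varepsilon$ for every $\delta$-minimizer $x$ of $\bar f$.*

*In particular, with such probability, $|\min g-\min\bar f-P_n|\le\varepsilon$, and every $\delta$-minimizer of either problem is a $3\varepsilon$-minimizer of the other.*

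The theorem holds whether or not $\bar f$ has many local minima. Its proof, in Appendix B, rests on three ideas.

(i) At a fixed design, every hemisphere of errors contains one with $b+X_x\ge P_n-\varepsilon$, except with superexponentially small probability. A search over all designs cannot exploit so rare an event.

(ii) The law of the field seen from the global minimizer of $\bar f$ is a log-concave tilt of its original law. Such a tilt can raise an expected maximum only through its mean. Symmetry and monotonicity show that this mean is asymptotically nonpositive.

(iii) Any near-minimizer can be turned into an exact minimizer by a perturbation of small probabilistic cost.

For an isotropic trend, both terms can be computed. For a power series $\xi$ with nonnegative coefficients and $\xi(0)=0$, let

$$\mathcal Q(\xi):=\frac12\inf_\phi\Big\{\xi'(0)\phi(0)+\int_0^1\Big(\xi''(t)\phi(t)+\frac1{\phi(t)}\Big)dt\Big\},\tag{3}$$

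where $\phi$ ranges over positive, nonincreasing, concave functions on $[0,1]$.

**Corollary 1.** *Suppose that Assumption 1 holds with $A=\mu I$. Then, in probability,*

$$\min_xg(x)\;\longrightarrow\;\frac{\mu\Gamma^2}2+\inf_{q\ge0}\Big\{\frac{\mu q}2-\mathcal Q(\xi_q)\Big\}+\mathcal Q(\xi_*),$$

*where*

$$\xi_q(t)=k_0(\Gamma^2+q(1-t))-k_0(\Gamma^2+q),\qquad \xi_*(t)=k_0(\Gamma^2(1-t))-k_0(\Gamma^2)-t\,\Gamma^2k_1(\Gamma^2).$$

## 3. A Local Search Algorithm with a Global Guarantee

A *simulation call* at $x$ returns $f(x)$ and $\nabla f(x)$. Theorem 1 suggests a search that samples the errors and never maximizes over them.

**Algorithm 1.** The parameters are $L,\delta>0$ and an integer $N$.

*Step 0. Initialization:* Set $x^1:=0$ and $k:=1$.

*Step 1. Sampling:* Draw independent $\Delta_1,\dots,\Delta_N\sim N(0,\Gamma^2I/n)$, and set $d^k:=\frac1N\sum_i\nabla f(x^k+\Delta_i)$.

*Step 2. Move:* If $|d^k|\le\delta/2$, return $x^k$. Otherwise set $x^{k+1}:=x^k-d^k/L$ and $k:=k+1$, and go to Step 1.

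**Theorem 2.** *Suppose that Assumption 1 holds, $\Gamma>0$, and*

$$\limsup_{n\to\infty}\;k_2(\Gamma^2)\,\frac{\operatorname{tr}A^{-2}}n\le1.\tag{4}$$

*(a) For every $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one, every $x$ with $|\nabla\bar f(x)|\le\delta$ is an $\varepsilon$-minimizer of $g$. Moreover, in probability,*

$$\min_x g(x)=\tau-k_1(\Gamma^2)\frac{\operatorname{tr}A^{-1}}{2n}+P_n+o(1).$$

*(b) For all $\varepsilon,\pi>0$ there are $L,\delta,N,T$, independent of $n$, such that for large $n$ Algorithm 1 returns an $\varepsilon$-minimizer of $g$ within $T$ calls with probability at least $1-\pi$.*

Since $k_2$ decreases to zero, (4) holds for all $\Gamma$ beyond a critical radius $\Gamma_c$. For $A=\mu I$ with $k_2(0)>\mu^2$, this radius solves $k_2(\Gamma_c^2)=\mu^2$. The proof is in Appendix C. The next theorem, proved in Appendix D, gives a converse.

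**Theorem 3.** *Suppose that Assumption 1 holds with $A=\mu I$ and $k_2(0)>\mu^2$. Let $0\le\Gamma<\Gamma_c$, where $\Gamma=0$ denotes the nominal problem. Suppose that $k_2^{-1/2}$ is not concave on $[\Gamma^2,\Gamma_c^2]$. Then there are $\varepsilon,c>0$ such that any adaptive randomized algorithm making at most $cn$ calls returns an $\varepsilon$-minimizer of $g$ with probability tending to zero.*

For the squared exponential kernel, $k_2^{-1/2}$ is an increasing exponential. For the rational quadratic kernel with exponent $\alpha>0$, it is proportional to $(1+s/s_0)^{1+\alpha/2}$. Both are strictly convex. For these kernels, the number of calls therefore drops at $\Gamma_c$ from at least order $n$ to order one.

## 4. Application Example: The Squared Exponential Kernel

### 4.1. Problem Description

Let $A=\mu I$ and $k_0(s)=ve^{-\lambda s}$, with $v\lambda^2>\mu^2$. The critical radius is given by

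$$\Gamma_c^2=\lambda^{-1}\log(v\lambda^2/\mu^2).$$

For $\Gamma\ge\Gamma_c$, the robust optimal value converges to

$$\frac{\mu\Gamma^2}2-\frac{v\lambda e^{-\lambda\Gamma^2}}{2\mu}+\mathcal Q(\xi_*),\qquad \xi_*(t)=ve^{-\lambda\Gamma^2}\big(e^{\lambda\Gamma^2t}-1-\lambda\Gamma^2t\big).$$

In this range the robust problem takes a bounded number of calls, while the nominal problem takes at least order $n$.

### 4.2. Designing Is Easier than Testing

For large radii, a robust design can be found even though its worst errors cannot.

**Corollary 2.** *In this example there are $c,\Gamma_0>0$ such that the following holds for each fixed $\Gamma\ge\Gamma_0$. Let an algorithm make $o(n)$ calls and return a design $x$ and an error $y$ with $|y|\le\Gamma$. With probability tending to one, either $x$ is not a $\Gamma^{-2}$-minimizer of $g$, or*

$$f(x+y)\le g(x)-c\sqrt{\log\Gamma}.$$

The proof is at the end of Appendix D.

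## 5. Conclusions

In a high-dimensional isotropic kriging model, protection against a whole ball of implementation errors is obtained by optimizing against random errors of the same size. Beyond a critical radius, this turns a nonconvex min-max problem into one that a local method solves globally.

The results are asymptotic, and they concern typical costs under the prior. They do not cover design constraints, other uncertainty sets, or parameter uncertainties.

## Appendix A: Preliminaries

Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $\nu,\Gamma,a_\pm$ and the radius of the ball in use. We write $h^x:=h(x+\cdot)$, $X:=X_0$ and $S:=\{y:|y|=\Gamma\}$.

We use the Borell–TIS, Dudley, Slepian, Sudakov and Sudakov–Fernique inequalities (Adler and Taylor 2007), and the following facts. Here $G$ is a standard Gaussian vector.

**(F1)** Let $\hat{\mathbb P}$ have a log-concave density with respect to the law of $G$. For convex $\Phi$, we have $\hat{\mathbb E}\Phi(G)\le\mathbb E\Phi(G+\hat{\mathbb E}G)$ (Hargé 2004). For $\ell$-Lipschitz $\Phi$, we have $\hat{\mathbb P}(\Phi\ge\hat{\mathbb E}\Phi+t)\le e^{-t^2/2\ell^2}$ (Ledoux 2001).

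**(F2)** For convex $\Phi$ and $t>1$, $\mathbb P(\Phi\le\mathbb E\Phi-t\sqrt{\operatorname{Var}\Phi})\le e^{-ct^2}$, with an absolute constant $c$ (Paouris and Valettas 2018).

**(F3)** Let $G^\alpha=\alpha G+\sqrt{1-\alpha^2}\,G'$, with $G'$ an independent copy. Then $\operatorname{Var}\Phi=\int_0^1\mathbb E[\nabla\Phi(G)\cdot\nabla\Phi(G^\alpha)]\,d\alpha$. The integrand is a power series in $\alpha$ with nonnegative coefficients (Chatterjee 2014).

**(F4)** The maximum of a centered Gaussian field on the unit sphere of $\mathbb R^n$ with covariance $\xi(u\cdot u')/n$ converges to $\mathcal Q(\xi)$, in mean and in probability, if $\xi(2)<\infty$ (Chen and Sen 2017).

Facts (F1)–(F3) extend to continuous fields by discretizing maxima, integrals and constraints and passing to the limit. Fact (F4) extends to $\xi_q$ and $\xi_*$ by restricting $\nu$ to $(0,\Lambda]$. Indeed, as $\Lambda\to\infty$, the discarded field has vanishing expected maximum by Dudley's bound, and the truncated $\xi'$ and $\xi''$ converge with uniformly vanishing relative error.

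**Covariances.** Let $h_s(x):=\mathbb E_Zh(x+\sqrt{s/n}\,Z)$ with $Z\sim N(0,I)$, so that $\bar h=h_{\Gamma^2}$. With $r=1+\lambda(s+t)/n$,

$$n\operatorname{Cov}(h_s(x),h_t(y))=\int r^{-n/2}e^{-\lambda|x-y|^2/2r}\,\nu(d\lambda)=k_0\Big(\frac{s+t+|x-y|^2}2\Big)+o(1).\tag{5}$$

The convergence is uniform on bounded sets, and it extends to the derivatives used below.

**Regularity.** Call $h$ *regular* if, at every $x$, the derivatives of $h$ of order at most 2 and those of $\bar h$ of order at most 3 have operator norm at most $C(1+|x|)^{1/2}$.

Evaluated on unit vectors, these derivatives are Gaussian fields with variance $O(1/n)$. By Assumption 1(i), their increments have variance at most $C/n$ times a fixed positive power of the distance. Dudley's bound gives expected suprema $O(\sqrt{\log(e+R)})$ over $|x|\le R$. Borell–TIS and a union bound over integer $R$ show that $h$ is regular with probability at least $1-e^{-cn}$.

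If $h$ is regular, one fixed ball contains all $1$-minimizers of $\bar f$ and of $g$, and all points with $|\nabla\bar f|\le1$.

**Lemma 1.** *Let $Y,Y'$ be centered Gaussian fields on a subset of a fixed ball, with increments of variance at most $C|u-u'|^2/n$. Let $b$ be a deterministic $C$-Lipschitz function. If $\mathbb E(Y(u)-Y(u'))^2\le\mathbb E(Y'(u)-Y'(u'))^2+o(1/n)$ uniformly, then $\mathbb E\max(b+Y)\le\mathbb E\max(b+Y')+o(1)$.*

*Proof.* By Dudley's bound, passing to a net of small fixed mesh changes both sides arbitrarily little. The net has $e^{O(n)}$ points. Adding independent Gaussians of variance $o(1/n)$ to $Y'$ orders the increments exactly, and changes the expected maximum by $o(1)$. Now apply Sudakov–Fernique. □

**Lemma 2.** *For every probability density $\chi$ on $\mathbb R^n$ and every measurable $\Psi\ge0$,*

$$\mathbb E\int\chi(\nabla\bar f(x))\,\Psi(h^x)\,dx=\frac{\mathbb E\Psi(h)}{\det A}.$$

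*Proof.* By stationarity, the left side equals $\mathbb E\big[\Psi(h)\int\chi(Ax+\nabla\bar h(0))\,dx\big]$. □

## Appendix B: Proof of Theorem 1

We first reduce to the case in which *every eigenvalue of $A$ has multiplicity at least $\kappa n$*, for a fixed $\kappa>0$. Given $\eta>0$, choose a maximal set of eigenvalues at mutual distances above $2\eta$, and round every eigenvalue to the nearest chosen one. By Assumption 1(ii), the rounded matrix has the required property. On bounded sets, $g$, $\bar f$ and $P_n$ change by at most $C\eta$. The constant $\delta$ obtained below does not depend on $\kappa$, so the general case follows by taking $\eta\ll\delta$.

Let $O$ be a uniformly random orthogonal matrix commuting with $A$. A coordinate of a uniform unit vector in $\mathbb R^d$ is subgaussian with variance parameter $1/d$. Hence, for $|y|,|z|\le\Gamma$,

$$y\cdot Oz\ \text{ is subgaussian with variance parameter }\ \Gamma^4/(\kappa n).\tag{6}$$

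### B.1. No Design Is Unusually Smooth

**Lemma 3.** $P_n=\mathbb E\max_S(b+X)+o(1)$.

*Proof.* Let $u,u'$ be unit vectors and $0\le r\le\Gamma$. Put $w=1-u\cdot u'\in[0,2]$, $s=\lambda r^2$ and $t=\lambda\Gamma^2$. By (5),

$$n\,\mathbb E(X(ru)-X(ru'))^2=2\int\big[1-e^{-sw}+sw\,(e^{-t}-2e^{-(s+t)/2})\big]\,\nu(d\lambda)+o(1).$$

Since $w\le2$ and $2-s\le2e^{-s/2}$, the derivative of the bracket in $s$ is

$$w\big[e^{-sw}+e^{-t}-(2-s)e^{-(s+t)/2}\big]\ge w\,(e^{-s}-e^{-t/2})^2\ge0 .$$

Also $b(ru)\le b(\Gamma u)$. By Lemma 1, the expected maximum at radius $r$ is at most that at radius $\Gamma$, up to $o(1)$. A fine finite grid of radii and Borell–TIS complete the proof. □

For a unit vector $e$, let $S_e:=\{y\in S:e\cdot y\ge0\}$.

**Proposition 1.** *For all $\varepsilon,M>0$, all large $n$, and every unit vector $e$,*

$$\mathbb P\Big(\max_{S_e}(b+X)\le P_n-\varepsilon\Big)\le e^{-Mn}.$$

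For spherical spin glasses without a linear term, the superexponential lower tail is due to Huang and Sellke (2023c), building on the uniform concentration method of Subag (2018). We give a direct proof that allows the drift $b$. The log-concavity of the disorder given a Gibbs sample was used by Aronow and Lopatto (2026) and by Boursier and Mourrat (2026). The passage from weak to arbitrary correlation follows Eldan (2020).

*Proof.* For $y,z\in S$, equation (5) gives

$$\Sigma(y,z):=n\operatorname{Cov}(X(y),X(z))=\int e^{-\lambda\Gamma^2}\big(e^{\lambda y\cdot z}-1-\lambda\,y\cdot z\big)\,\nu(d\lambda)+o(1).\tag{7}$$

Therefore

$$-o(1)\le\Sigma(y,z)\le C(y\cdot z)^2+o(1).\tag{8}$$

Fix $\beta>1$ and let $\varsigma$ be the uniform probability on $S$. Define the convex, monotone functional

$$F(X):=\frac1{\beta n}\log\int_Se^{\beta n(b+X)}\,d\varsigma .$$

The *Gibbs measure* of $X$ is the probability proportional to $e^{\beta n(b+X)}\varsigma$. Let $X^\alpha=\alpha X+\sqrt{1-\alpha^2}\,X'$, with $X'$ an independent copy. Given the fields, sample $z$ and $y^\alpha$ independently from the Gibbs measures of $X$ and $X^\alpha$.

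*Step 1: for some fixed $\alpha>0$, $\mathbb E(z\cdot y^\alpha)^2\to0$.* Put $U(y):=(z\cdot y)^2$ and $\theta:=\kappa/(8\beta\Gamma^4)$. Given $z$, the law of $X$ has density proportional to $\exp(\beta nX(z)-\beta nF(X))$, which is log-concave. Let $z'$ be a second Gibbs sample from $X$. Gaussian integration by parts and (8) give

$$m(y):=\mathbb E[X(y)\mid z]=\beta\big(\Sigma(y,z)-\mathbb E[\Sigma(y,z')\mid z]\big)\le C\beta\,U(y)+o(1).$$

Choose $\alpha\in(0,1)$ with $C\alpha\beta\le\theta$. Let $X''$ be a copy of $X$ independent of $z$. By Jensen's inequality, and then (F1) conditionally on $z$ and $X'$,

$$\begin{aligned}\theta\,\mathbb EU(y^\alpha)&\le\mathbb EF(X^\alpha+\theta U)-\mathbb EF(X^\alpha)\\&\le\mathbb EF(X''+\alpha m+\theta U)-\mathbb EF(X'')\\&\le\mathbb EF(X''+2\theta U)-\mathbb EF(X'')+o(1).\end{aligned}$$

The last difference is $(\beta n)^{-1}$ times the expected logarithm of the Gibbs average of $e^{2\beta n\theta U}$ under $X''$. The vector $z$ has the same law as $Oz$, so (6) gives $\mathbb E_z\,e^{2\beta n\theta U(y)}\le\sqrt2$ for every $y\in S$. By Jensen's inequality, the difference is $O(1/n)$.

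*Step 2: $\operatorname{Var}F=o(1/n)$.* By (F3), $n\operatorname{Var}F=\int_0^1W_n(\alpha)\,d\alpha$, where $W_n(\alpha)=\mathbb E\Sigma(z,y^\alpha)$. This power series has nonnegative coefficients with sum at most $C$. By Step 1 and (8), it tends to zero at one positive $\alpha$. Each coefficient therefore tends to zero, and so does the integral.

*Step 3: the whole sphere.* Let $\ell$ be the Lipschitz constant of $b+X$ on $S$, so that $\mathbb E\ell\le C$. Restricting the integral to a cap of radius $1/\beta$ around a maximizer gives

$$F\le\max_S(b+X)\le F+\frac{\ell+\log(C\beta)}{\beta}.$$

For large fixed $\beta$, Lemma 3 gives $\mathbb EF\ge P_n-\varepsilon/4$. By (F2) and Step 2, the event $\max_S(b+X)\le P_n-\varepsilon/2$ has probability at most $e^{-Mn}$, for every $M$ and large $n$.

*Step 4: hemispheres.* By (8), there is an independent centered Gaussian $\zeta$ of variance $o(1/n)$ such that $X+\zeta$ has nonnegative covariances. Apply Slepian's inequality to $S_e$ and $S_{-e}$, and use the symmetry $y\mapsto-y$:

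$$\mathbb P\Big(\max_{S_e}(b+X+\zeta)\le P_n-\varepsilon\Big)^2\le\mathbb P\Big(\max_S(b+X)\le P_n-\frac\varepsilon2\Big)+\mathbb P\Big(\zeta\le-\frac\varepsilon2\Big).$$

The right side is superexponentially small. Since $\zeta\le0$ with probability $1/2$, the claim follows. □

*Proof of Theorem 1(a).* Take $\varepsilon$-nets of the ball $\{|x|\le R\}$ and of the unit sphere. There are at most $(C/\varepsilon)^{2n}$ pairs $(x_0,e)$. By Proposition 1 and stationarity, with probability $1-e^{-cn}$, $h$ is regular and every pair satisfies $\max_{S_e}(b+X_{x_0})\ge P_n-\varepsilon$.

Given $x$, choose $x_0$ near $x$ and $e$ near the direction of $\nabla\bar f(x)$. Let $y$ attain this maximum. Then $\nabla\bar f(x)\cdot y\ge-C\varepsilon$ and $|X_x(y)-X_{x_0}(y)|\le C\varepsilon$. By (2), $g(x)\ge\bar f(x)+P_n-C\varepsilon$. Rescale $\varepsilon$. □

### B.2. The Field Seen from the Minimizer

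**Proposition 2.** *Almost surely $\bar f$ has a unique minimizer $\hat x$. For every $\varepsilon>0$ and large $n$,*

$$\mathbb P(D(\hat x)>P_n+\varepsilon)\le e^{-c\varepsilon^2n}.$$

*Proof. Step 1: the law of $h^{\hat x}$.* Consider the convex set of fields

$$\mathcal C:=\big\{h:\ \bar h(z)-\bar h(0)-\nabla\bar h(0)\cdot z+\tfrac12z\cdot Az\ge0\ \text{ for all }z\big\}.$$

A point $x$ minimizes $\bar f(x)-v\cdot x$ if and only if $\nabla\bar f(x)=v$ and $h^x\in\mathcal C$. For each $h$, this minimizer is unique for almost every $v$, since the convex conjugate of $\bar f$ is differentiable almost everywhere. By stationarity, neither the probability of uniqueness nor the law of the field seen from the minimizer depends on $v$. In particular, $\hat x$ is almost surely unique.

Apply Lemma 2 to $\Psi\,\mathbf 1_{\mathcal C}\det(A+\nabla^2\bar h(0))$, and change variables to $v=\nabla\bar f(x)$ by the area formula. This gives

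$$\mathbb E\Psi(h^{\hat x})=\mathbb E[\rho\,\Psi(h)],\qquad\rho:=\mathbf 1_{\mathcal C}\,\frac{\det(A+\nabla^2\bar h(0))}{\det A}.\tag{9}$$

On $\mathcal C$ the matrix $A+\nabla^2\bar h(0)$ is positive semidefinite, so $\rho$ is log-concave. It is also invariant under $h\mapsto h\circ O$. Write $\hat{\mathbb E}$ for the expectation with density $\rho$.

*Step 2: $\hat{\mathbb E}X(y)\le o(1)$, uniformly over $|y|\le\Gamma$.* Put $s=|y|^2$. Invariance, including under $O=-I$, gives

$$\hat{\mathbb E}X(y)=\hat{\mathbb E}Y_1+\hat{\mathbb E}Y_2,\qquad Y_1:=\mathbb E_Oh(Oy)-h_s(0),\quad Y_2:=h_s(0)-\bar h(0).$$

By (5) and (6),

$$n\operatorname{Var}Y_1=\mathbb E_O\,k_0(s-y\cdot Oy)-k_0(s)+o(1)=o(1).$$

Since $\rho\le\exp(n\|\nabla^2\bar h(0)\|/a_-)$, Borell–TIS gives $\mathbb E\rho^2\le e^{Cn}$. By Jensen and Cauchy–Schwarz, for all $t>0$,

$$e^{t\hat{\mathbb E}Y_1}\le(\mathbb E\rho^2)^{1/2}(\mathbb Ee^{2tY_1})^{1/2}\le e^{Cn+t^2\operatorname{Var}Y_1}.$$

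Optimizing over $t$ gives $\hat{\mathbb E}Y_1\le C\sqrt{n\operatorname{Var}Y_1}=o(1)$.

For $Y_2$, let $\gamma(z):=\operatorname{Cov}(Y_2,\bar h(z))$. This function is the Fourier transform of the spectral measure of $h$ multiplied by

$$\big(e^{-s|\omega|^2/2n}-e^{-\Gamma^2|\omega|^2/2n}\big)\,e^{-\Gamma^2|\omega|^2/2n}\ge0 .$$

Hence $\gamma(z)\le\gamma(0)$, $\nabla\gamma(0)=0$ and $\nabla^2\gamma(0)\preceq0$.

Condition on the component of $h$ independent of $Y_2$. Lowering $Y_2$ subtracts a positive multiple of $\gamma$ from $\bar h$. This preserves membership in $\mathcal C$ and cannot decrease the determinant. So $\rho$ is nonincreasing in $Y_2$, and $\hat{\mathbb E}Y_2\le0$.

*Step 3: conclusion.* The roughness $D(0)$ is a convex function of the underlying Gaussian variables, with Lipschitz constant $C/\sqrt n$. By (F1) and Step 2,

$$\hat{\mathbb E}D(0)\le\mathbb E\max_{|y|\le\Gamma}\big[b(y)+X(y)+\hat{\mathbb E}X(y)\big]\le P_n+o(1).$$

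The concentration bound in (F1) and the identity (9) complete the proof. □

### B.3. From the Minimizer to All Near-Minimizers

*Proof of Theorem 1(b).* Let $K(z):=k_0(|z|^2/2)$ and $\bar K(z):=\mathbb E_\Delta K(z+\Delta)$. By (5),

$$\bar K(0)-\bar K(z)\ge c\min(|z|^2,1).$$

Write the bound of Proposition 2 as $e^{-c_1n}$, and fix $s>0$ with $s^2K(0)=c_1/2$. Let $\eta>0$ be small, $\delta:=\eta^2$, and $v_n:=\mathbb E\min\bar f$.

Take an independent copy $h'$ and set $h^\eta:=\sqrt{1-\eta^2}\,h+\eta h'$. This field has the law of $h$. Denote its expected cost by $\bar f^\eta$. Let $\mathcal B$ be the event that its roughness exceeds $P_n+\varepsilon$ at some minimizer of $\bar f^\eta$. Then $\mathbb P(\mathcal B)\le e^{-c_1n}$.

By Borell–TIS and Markov's inequality, outside an exponentially small event, $h$ has three properties:

- it is regular;
- $\min\bar f\le v_n+\delta$;
- given $h$, with probability at least $3/4$, $h'$ is regular and $\min\bar f^\eta\ge v_n-\delta$.

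Fix such an $h$, and suppose that it has a $\delta$-minimizer $x$ with $D(x)>P_n+2\varepsilon$. Let $\mathcal A$ be the set of $h'$ that satisfy the two conditions in the third property and $|\bar h'(x)|\le\delta$. Then $\mathbb P(\mathcal A)\ge1/2$ for large $n$.

For $h'\in\mathcal A$, replace $h'$ by $h'-sK(\cdot-x)$. The expected cost becomes $\bar f^\eta-\eta s\bar K(\cdot-x)$. Comparing its minimizer $\tilde x$ with $x$ gives

$$v_n-\delta-\eta s\bar K(\tilde x-x)\le\bar f^\eta(x)-\eta s\bar K(0)\le v_n+C\eta^2-\eta s\bar K(0).$$

Thus $|\tilde x-x|\le C\sqrt{\eta/s}$. By regularity, the roughness of the new field at $\tilde x$ is at least $D(x)-C(\eta+\sqrt{\eta/s})$. This exceeds $P_n+\varepsilon$ if $\eta$ is small. So $\mathcal B$ holds whenever $h'$ lies in the translate $\mathcal A-sK(\cdot-x)$.

The shift has squared Cameron–Martin norm $s^2K(0)n=c_1n/2$. The Cameron–Martin formula and Cauchy–Schwarz give

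$$\mathbb P(\mathcal B\mid h)\ge\mathbb P(\mathcal A)^2e^{-c_1n/2}\ge\tfrac14e^{-c_1n/2}.$$

By Markov's inequality, such fields $h$ have probability at most $4e^{-c_1n/2}$.

With probability $1-e^{-cn}$, therefore, every $\delta$-minimizer has $D(x)\le P_n+2\varepsilon$. Regularity also gives $|\nabla\bar f(x)|\le C\sqrt\delta$. By (2),

$$g(x)\le\bar f(x)+\Gamma|\nabla\bar f(x)|+D(x)\le\bar f(x)+P_n+3\varepsilon$$

for small $\delta$. Rescale $\varepsilon$. The choice of $\delta$ did not involve $\kappa$.

The last assertions of the theorem follow from (a) and (b), with $R$ large enough to contain all $1$-minimizers. □

*Proof of Corollary 1.* Here $b=0$ on $S$. Lemma 3, (7), Lemma 1 in both directions, and (F4) give $P_n\to\mathcal Q(\xi_*)$.

By (5), the increments of $\bar h$ on the sphere $|x|^2=q$ match those of the field with covariance $\xi_q/n$, up to $o(1/n)$. Its minimum on that sphere therefore tends to $-\mathcal Q(\xi_q)$. Regularity reduces the minimization over $q$ to a finite grid. Apply Theorem 1. □

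## Appendix C: Proof of Theorem 2

The threshold in (4) is the one found by Ben Arous et al. (2024) for the mean number of stationary points, here applied to $\bar f$. Huang and Sellke (2023b) passed from exact to approximate stationary points in spherical models. We need the value of $\bar f$ at all approximate stationary points, and obtain it from Lemma 2.

It suffices to work along subsequences on which the spectral distribution of $A$ converges to a measure $\varrho$. Put $\sigma^2:=k_2(\Gamma^2)$, so that $\sigma^2\int a^{-2}d\varrho\le1$. Put $t_*:=\sigma^2\int a^{-1}d\varrho$.

Let $W$ be a symmetric Gaussian matrix whose upper entries are independent, with variances $(1+\delta_{ij})/n$. By Pastur (1972), the spectral distribution of $A+\sigma W$ converges to a measure $\varrho_\sigma$. For $\operatorname{Im}z>0$, the transform $m(z)=\int(x+z)^{-1}\varrho_\sigma(dx)$ satisfies

$$m=\int\frac{\varrho(da)}{a+\omega},\qquad\omega:=z-\sigma^2m .$$

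**Lemma 4.** *For $\eta\in(0,1)$, let*

$$J(t):=\int\log|x+t+i\eta|\,\varrho_\sigma(dx)-\frac{t^2}{2\sigma^2}-\int\log a\,\varrho(da).$$

*Then $J(t)\le C\eta^{2/3}-(t-t_\eta)^2/(4\sigma^2)$ for some $t_\eta$ with $|t_\eta-t_*|\le C\eta^{2/3}$.*

*Proof.* Let $z=t+i\eta$ and $\omega=u+iv$. Taking imaginary parts gives $\sigma^2\int|a+\omega|^{-2}d\varrho=1-\eta/v<1$. Hence

$$\frac{du}{dt}=\operatorname{Re}\Big(1-\sigma^2\int(a+\omega)^{-2}d\varrho\Big)^{-1}>\frac12 .$$

Since $J'(t)=-u/\sigma^2$, we have $J''\le-1/(2\sigma^2)$, and the maximizer $t_\eta$ has $u=0$. At that point

$$1-\frac\eta v=\sigma^2\int\frac{d\varrho}{a^2+v^2}\le\frac{a_+^2}{a_+^2+v^2},$$

so $v\le C\eta^{1/3}$. It follows that $t_\eta=\sigma^2\int a(a^2+v^2)^{-1}d\varrho=t_*+O(v^2)$.

Finally, $\int\log(x+z)\,d\varrho_\sigma=\int\log(a+\omega)\,d\varrho+\sigma^2m^2/2$, because both sides have derivative $m$ and agree at infinity. At $t_\eta$ we have $t_\eta=\sigma^2\operatorname{Re}m$. Therefore $J(t_\eta)\le\frac12\int\log(1+v^2/a^2)\,d\varrho\le Cv^2$. □

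*Proof of Theorem 2(a).* Define

$$V(h):=\tau+\bar h(0)+\tfrac12\nabla\bar h(0)\cdot A^{-1}\nabla\bar h(0),\qquad v_*:=\tau-k_1(\Gamma^2)\frac{\operatorname{tr}A^{-1}}{2n}.$$

Also define $w(h):=|\det(A+\nabla^2\bar h(0)+i\eta I)|$ and $\mathcal E:=\{|V-v_*|>\varepsilon\}$.

*Step 1: $\mathbb E[w\mathbf 1_{\mathcal E}]\le e^{-c_2n}\det A$ for small $\eta$, where $c_2>0$ depends on $\varepsilon$.* Differentiating (5) gives the following representation, in which the constants $k_1=k_1(\Gamma^2)$ and $\sigma^2$ are correct up to $o(1)$:

$$\nabla^2\bar h(0)=\sigma W+tI,\qquad\bar h(0)=-\frac{k_1}{\sigma^2}\,t+\zeta,\qquad\nabla\bar h(0)\sim N(0,k_1I/n).$$

Here $t\sim N(0,\sigma^2/n)$, and $\zeta$ is a centered Gaussian of variance $O(1/n)$. The variables $W,t,\zeta,\nabla\bar h(0)$ are independent.

The function $\log w$ is $C\sqrt n/\eta$-Lipschitz in $W$ in Frobenius norm. Gaussian concentration gives $\mathbb E[w\mid t]\le\exp(\mathbb E[\log w\mid t]+C/\eta^2)$. Hence $\mathbb E[w\mid t]/\det A$, multiplied by the density of $t$, is at most $e^{nJ(t)+o(n)}$ uniformly for bounded $t$. Large $|t|$ contribute negligibly, since $w\le(C+|t|+C\|W\|)^n$.

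On $\mathcal E$, one of $t-t_*$, $\zeta$, or the deviation of the quadratic term of $V$ from its mean exceeds $c\varepsilon$ in absolute value. The first case is controlled by Lemma 4. The other two are independent of $w$ and exponentially unlikely, at a rate that does not depend on $\eta$. Taking $\eta$ small proves the claim.

*Step 2: approximate stationary points.* Let $0<s\ll\eta^2$, $\delta:=s^2$, and let $\chi$ be the density of $N(0,s^2I/n)$. Suppose that $h$ is regular, and that some $x$ has $|\nabla\bar f(x)|\le\delta$ and $|V(h^x)-v_*|>2\varepsilon$.

Put $H=\nabla^2\bar f(x)$, and let $p$ be the density of $N\big(0,\frac{s^2}n(H^2+\eta^2I)^{-1}\big)$. Then $p(u)\le w(h^x)\,\chi(Hu)$. By Markov's inequality, the set where $|Hu|^2+\eta^2|u|^2\le4s^2$ has $p$-mass at least $3/4$.

On this set, regularity gives $|\nabla\bar f(x+u)-Hu|\le Cs^2/\eta^2$. Together with Weyl's inequality for the eigenvalues, it gives

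$$\chi(\nabla\bar f(x+u))\ge e^{-Cns/\eta^2}\chi(Hu),\qquad w(h^{x+u})\ge e^{-Cns/\eta^2}w(h^x).$$

Also $h^{x+u}\in\mathcal E$ for small $s$. Consequently,

$$\int\chi(\nabla\bar f(z))\,(w\mathbf 1_{\mathcal E})(h^z)\,dz\ge\tfrac34e^{-Cns/\eta^2}.$$

By Lemma 2 and Step 1, the left side has mean at most $e^{-c_2n}$. For small $s$, Markov's inequality shows that such an $x$ exists with exponentially small probability.

*Step 3: conclusion.* If $|\nabla\bar f(x)|\le\delta$, then $x=-A^{-1}\nabla\bar h(x)+O(\delta)$, so $\bar f(x)=V(h^x)+O(\delta)$. All such points, including the global minimizer, have expected cost within $3\varepsilon$ of $v_*$. Since $\varepsilon$ is arbitrary, Theorem 1 gives both claims. □

*Proof of Theorem 2(b).* Take $\delta\le1$ from (a), and let $h$ be regular. The set $\{\bar f\le\bar f(0)\}$ lies in a fixed ball, on which $\mathbb E_\Delta|\nabla f(x+\Delta)|^2\le C$. By Chebyshev's inequality, an iteration started in this set has $|d^k-\nabla\bar f(x^k)|\le\delta/8$, except with probability $C/(N\delta^2)$.

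Choose $L$ large enough that such steps have length at most one, and that $\|\nabla^2\bar f\|\le L$ within unit distance of the ball. Each nonterminal step then lowers $\bar f$ by at least $\delta^2/(16L)$. The algorithm stops within $C/\delta^2$ iterations, at a point with $|\nabla\bar f|\le\delta$. Taking $N=\lceil C/(\pi\delta^4)\rceil$ makes the total sampling failure probability at most $\pi/2$. Apply (a). □

## Appendix D: Proofs of Theorem 3 and Corollary 2

Write $\kappa_j(s):=k_j(\Gamma^2+s)$. The bound below is the algorithmic threshold that Huang and Sellke (2023a) established for Lipschitz algorithms on spheres. We derive the version needed for simulation calls, using adaptively chosen coordinates as in Benning and Döring (2026).

**Proposition 3.** *Fix $\Gamma,m\ge0$ and $R,\varepsilon>0$. Let $w\ge m$ be a positive nonincreasing function on $[0,\infty)$. There is $c>0$ such that, with probability tending to one, the output $x$ of any algorithm making at most $cn$ calls satisfies $|x|>R$ or*

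$$|\bar h(x)|\le\frac m2|x|^2+\frac12\int_0^\infty\Big(\frac{\kappa_2}{w}+w-m\Big)ds+\varepsilon .$$

*Proof.* We may condition on the randomness of the algorithm and treat its output as the last of $T$ queries.

*Step 1: representation.* For a subspace $V\subset\mathbb R^n$, let $\mathcal H_V$ be the tensor product of $L^2(\nu)$ with the symmetric Fock space over $V$. Write $h(x)=n^{-1/2}G(\varphi(x))$, where $G$ is an isonormal process on $\mathcal H_{\mathbb R^n}$ and

$$\varphi(x)=e^{-\lambda|x|^2/2}\bigoplus_{p\ge0}\frac{(\sqrt\lambda\,x)^{\otimes p}}{\sqrt{p!}}.$$

Let $\mathsf a^\dagger(u)$ and $\mathsf a(u)$ be the creation and annihilation operators. They satisfy $[\mathsf a(u),\mathsf a^\dagger(u')]=u\cdot u'$ and $\mathsf a(u)\varphi(x)=\sqrt\lambda\,(u\cdot x)\varphi(x)$. If $u\perp V$ and $x\in V$, then $\mathsf a(u)\mathcal H_V=0$ and $\partial_u\varphi(x)=\mathsf a^\dagger(u)\sqrt\lambda\,\varphi(x)$.

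Put $\varphi^\circ:=e^{-\lambda\Gamma^2/2}\varphi$ and $h^\circ:=n^{-1/2}G(\varphi^\circ)$. The field $\bar h-h^\circ$ has variance $o(1/n)$, and its increments have variance $O(|x-y|^2/n)$. By Dudley's bound it is uniformly $o(1)$ on $|x|\le R$, so it suffices to bound $h^\circ(x)$.

*Step 2: a stronger oracle.* At query $x_j$, choose a subspace $V_j$ of dimension $2j$ that contains $V_{j-1}$, $x_j$, and the vector $\gamma_{j-1}$ defined below. Extend the orthonormal basis of $V_{j-1}$ to $V_j$. Choose a unit vector $e_j\in\mathcal H_{V_j}$, orthogonal to $e_1,\dots,e_{j-1}$, such that $\sqrt\lambda\,\varphi(x_j)\in\operatorname{span}(e_1,\dots,e_j)$.

Reveal $h(x_j)$ and its derivatives along $V_j$. Also reveal the vector $\gamma_j\in V_j^\perp$ given by

$$u\cdot\gamma_j=n^{-1/2}G(\mathsf a^\dagger(u)e_j),\qquad u\perp V_j .$$

The derivatives of $h$ at $x_j$ along $V_j^\perp$ are determined by $\gamma_1,\dots,\gamma_j$. So this oracle answers the call.

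By the operator identities, $\{\mathsf a^\dagger(u)e_j:u\perp V_j\}$ is orthogonal to $\mathcal H_{V_j}$ and to the corresponding earlier subspaces. Thus $\gamma_j$ is conditionally Gaussian on $V_j^\perp$ with covariance $I/n$. The $\gamma_j$ are mutually orthogonal, and $\max_j|\gamma_j|\le1+o(1)$.

Orthogonalize the other revealed functionals successively against everything revealed before. This gives orthonormal directions $d_l$ and conditionally standard Gaussian values $\zeta_l$. A direction created at query $j$ remains in $\mathcal H_{V_j}$. Indeed, each earlier subspace splits into a part inside $\mathcal H_{V_j}$ and a part orthogonal to it.

Given all revealed data, $h^\circ(x)$ has variance $O(1/n)$ and mean

$$\sum_j(\gamma_j\cdot x)\,r_j+n^{-1/2}\sum_l\zeta_l\langle d_l,\varphi^\circ(x)\rangle,\qquad r_j:=\langle e_j,\sqrt\lambda\,\varphi^\circ(x)\rangle.\tag{10}$$

*Step 3: the second sum in (10).* Describe $x\in V_T$ by its coordinates $z\in\mathbb R^{2T}$ in the adaptive basis. The projection of $\varphi^\circ(x)$ onto $\mathcal H_{V_j}$ depends only on $z$ and the basis of $V_j$. For fixed $z$, the sum is therefore a martingale. By Bessel's inequality, its increments in $z$ are subgaussian with variance parameter $C|z-z'|^2/n$. By chaining, its supremum over $|z|\le R$ is at most $C\sqrt{T/n}+o(1)$ with probability tending to one. This is below $\varepsilon/2$ for small $c$.

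*Step 4: the first sum in (10).* Put $c_j:=|\gamma_j\cdot x|/|\gamma_j|$ and $s_j:=\sum_{i\ge j}c_i^2\le|x|^2$. Since $\gamma_i\perp V_j$ for $i\ge j$, we have $\operatorname{dist}(x,V_j)^2\ge s_j$. Bessel's inequality in $\mathcal H_{V_j}$ gives

$$\sum_{i\le j}r_i^2\le\kappa_1\big(\operatorname{dist}(x,V_j)^2\big)\le\kappa_1(s_j)=\int_{s_j}^\infty\kappa_2\,ds .$$

As $1/w$ is nondecreasing, this implies $\sum_jr_j^2/w(s_j)\le\int_0^\infty\kappa_2/w$. As $w$ is nonincreasing, $\sum_jc_j^2(w(s_j)-m)\le\int_0^\infty(w-m)$. Now sum the inequalities

$$c_j|r_j|\le\tfrac12c_j^2\,w(s_j)+\tfrac12r_j^2/w(s_j).$$

The factors $|\gamma_j|\le1+o(1)$ add only $o(1)$, because $\sum_jc_j|r_j|\le R\sqrt{\kappa_1(0)}$. □

*Proof of Theorem 3.* Let $s_*:=\Gamma_c^2-\Gamma^2$, so that $\kappa_2(s_*)=\mu^2$. Apply Proposition 3 with $m=\mu$ and $w=\max(\mu,\sqrt{\kappa_2})$. An output in a fixed ball then satisfies $\bar f(x)\ge\tau-B-\varepsilon$, where

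$$2B:=\frac{\kappa_1(s_*)}\mu+\int_0^{s_*}(2\sqrt{\kappa_2}-\mu)\,ds .$$

We show that the true minimum is lower. Take $q:=s_*+\kappa_1(s_*)/\mu^2$. Substituting $s=q(1-t)$ and $\psi(s)=q\phi(t)$ in (3) gives

$$2\mathcal Q(\xi_q)=\inf_\psi\Big\{\kappa_1(q)\psi(q)+\int_0^q\Big(\kappa_2\psi+\frac1\psi\Big)ds\Big\},$$

where $\psi$ is positive, nondecreasing and concave.

On $[s_*,q]$ the integrand is at least $2\mu+(\kappa_2-\mu^2)\psi(q)$. By the choice of $q$, the terms multiplying $\psi(q)$ cancel. Hence

$$2\mathcal Q(\xi_q)-\mu q\ge2B+\Theta,\qquad\Theta:=\inf_\psi\int_0^{s_*}\Big(\sqrt{\kappa_2\psi}-\frac1{\sqrt\psi}\Big)^2ds .$$

If $\Theta$ were zero, a sequence of concave functions would converge almost everywhere to $\kappa_2^{-1/2}$ on $[0,s_*]$. This contradicts the hypothesis, so $\Theta>0$.

As in the proof of Corollary 1, restricting to $|x|^2=q$ gives $\min\bar f\le\tau-B-\Theta/2+o(1)$. Take $\varepsilon<\min(1,\Theta/10)$. With probability tending to one, the output is not a $3\varepsilon$-minimizer of $\bar f$. By Theorem 1(a) and the estimate for $\min g$, it is not an $\varepsilon$-minimizer of $g$. For $\Gamma=0$ this last step is unnecessary, since $g=\bar f$. □

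*Proof of Corollary 2.* In this proof, constants do not depend on $\Gamma\ge\Gamma_0$. Suppose that $x$ is a $\Gamma^{-2}$-minimizer of $g$. Theorem 1 gives $\bar f(x)\le\tau+3\Gamma^{-2}+o(1)$.

Proposition 3 with $m=w=\mu/2$ gives $|\bar h(x)|\le\mu|x|^2/4+k_1(\Gamma^2)/\mu+o(1)$. Together these imply $|x|\le C/\Gamma$. Next, apply Proposition 3 to the point $x+y$, with smoothing radius zero, $m=0$ and $w=\sqrt{k_2}$. This gives $h(x+y)\le2\sqrt v+o(1)$. Therefore

$$f(x+y)\le\tfrac\mu2(\Gamma+|x|)^2+2\sqrt v+o(1)\le\tau+C .$$

On the other hand, Theorem 2(a) gives $g(x)\ge\tau-C+P_n$. The sphere $S$ contains $(c\Gamma)^{n-1}$ points at mutual distances at least $\lambda^{-1/2}$. By (7), for large $\Gamma$ the increments of $X$ between these points have variance at least $v/(2n)$. Sudakov's inequality gives $P_n\ge c\sqrt{\log\Gamma}$. The claim follows for large $\Gamma_0$. □
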